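# First-Price Bidding Regret Is Bounded by Log Loss: Fast Rates from Censored Logs with Context-Dependent Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning to bid in first-price auctions from censored transaction prices, when the highest competing bid depends on the context. Our main result is an inequality between any two competing-bid distributions $G$ and $\hat G$. The loss from best responding to $\hat G$ when the truth is $G$, integrated over the bidder's value against $dv/v^2$, is at most $D_{\rm KL}(G\|\hat G)$. The constant is sharp, no regularity is needed, and the inequality also holds for KL-penalized robust bidding. It yields rates of order $1/T$ when private values have a bounded conditional density. If the feature distribution is known (*informative*), we compete with any policy class of pseudo-dimension $d$ at rate $O(\Lambda d\log T/T)$, with no model of the competition. If it is unknown (*uninformative*), we compete with all policies at rate $O(\Lambda\log|\mathcal G|/T)$, given a class $\mathcal G$ containing the true competition model. Here $\Lambda$ measures how well the log covers the comparator alone. Both rates are optimal up to the factor $\log T$. For a KL ball of fixed radius, we obtain $\tilde O(T^{-1/2}+d/T)$ in the informative case and show that the first term is unavoidable.

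## 1 Introduction

Display advertising is now sold largely through first-price auctions, where a bidder must decide how far below her value to bid. A common practice is to fit a conditional distribution of the highest competing bid by maximum likelihood and then best respond to it [2]. The data for this fit are often censored, and the market may move before the policy is deployed.

Zhang, Cheng, Feng and Zhou [1] formulated this problem as KL-robust offline learning from transaction prices. They proved sub-optimality bounds of order $T^{-1/2}$ when the feature distribution is known and $\sqrt{(d+1)/T}$ when it is not. Their estimator requires the competing bid to be independent of all features, and they left context-dependent competition open.

We allow the competition to depend on a public context, and ask how much profit an imperfect forecast of it costs. The usual argument bounds the loss by a distance between CDFs, and hence by the *square root* of the excess log loss. At a single value this is tight, because two distant bids can be nearly tied. We show that ties at different values involve orthogonal directions of forecast error. After averaging over values, the square root disappears.

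**Main Contributions.** Theorem 1 proves the sharp inequality between bidding regret and KL divergence, and Lemma 2 extends it to censored observations. In the *informative case*, Theorem 2 gives a fast rate for general policy classes under arbitrary context-dependent competition. The same argument gives online regret independent of the horizon against a finite policy class, with adversarial contexts and fully revealed adversarial competing bids (Corollary 2). Theorem 3 treats a KL ball of fixed radius, where policy complexity enters only at order $1/T$. In the *uninformative case*, Theorem 4 gives a fast rate without knowledge of the value distribution, the logging policy or the coverage constant. Theorem 5 gives lower bounds. The rates require dispersed private values, which [1] does not assume. Theorem 5 shows that without dispersion nothing better than $\sqrt{d/T}$ is possible.

**Related work.** *Bidder-side learning.* Regret $\tilde O(\sqrt T)$ is known for i.i.d. competition under transaction-price feedback [3], and for linear contextual competition under several feedback models [4, 5]. These works allow values with no conditional dispersion. Faster rates are known without contexts. Achddou et al. [6] assume a smooth log-concave competing-bid CDF. Kumar et al. [7] obtain $O(\log T)$ regret for i.i.d. competition and $O(\sqrt T)$ for adversarial competition, with a finite bid grid and full feedback. Theirs is the closest work, and the observation that a bounded value density supplies curvature is due to them. Our inequality compares this curvature with that of log loss, with no dependence on a grid.

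*Robust and offline policy learning.* KL-robust policy learning is studied in [8], and robust bid shading in [9]. Mandal [10] obtains fast robust rates for binary treatments under a margin condition. Single-policy coverage is standard in offline learning [11], and gives fast rates when the policy itself is KL-regularized [12]. We do not regularize the policy or impose a margin on the competing-bid distribution.

*Mixability.* Our aggregation step follows Vovk [13] and the online-to-batch conversion in [14]. The links between mixability, curvature relative to log loss, and exponential moment conditions are developed in [15, 16]. For binary outcomes, writing proper losses as averages of threshold decisions goes back to Schervish [17]. Selecting a model by pairwise comparisons is in the spirit of Birgé [18].

## 2 Model and Dual Reformulation

### 2.1 Model Setup

An impression has a public context $z$ in a standard Borel space and a private value $v\in[0,1]$, with $(z,v)\sim Q$. A logging policy, possibly randomized, submits a bid $b\in[0,1]$. Given $z$, the highest competing bid $m\in[0,1]$ is independent of $(v,b)$ and has an arbitrary unknown CDF $G^*_z$. Let $H_z$ be the CDF of $b$ given $z$. The learner observes $T\ge2$ i.i.d. records $(z_t,b_t,v_t,y_t)$, where $y_t=\max\{b_t,m_t\}$. The independence assumption of [1] corresponds to constant $z$.

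**Policies and Rewards.** A policy is a measurable map with $0\le\pi(z,v)\le v$. Its reward is
$$r_\pi=(v-\pi(z,v))\mathbf 1_{\pi(z,v)\ge m}.$$
Learned policies may also use an independent random seed. We write $J$ for the joint law of $(z,v,m)$ and this seed.

**Assumption 1.** *Given $z$, the value has a density $f_z$. Moreover, $vf_z(v)\le\lambda_z(v)$ for a measurable function $\lambda_z(v)$ that is nondecreasing in $v$.*

**Definition 1.** *For $\Lambda\ge1$, a policy $\pi$ is $\Lambda$-covered if $\lambda_z(v)\le\Lambda H_z(\pi(z,v))$ for $Q$-almost every $(z,v)$.*

**Remark 1.** If $f_z\le\bar f$, take $\lambda_z(v)=\bar fv$. If also $H_z(0)\ge\varepsilon_0$, the conditional form of [1, Assumption 1], then every policy is $(\bar f/\varepsilon_0)$-covered. Coverage can also hold with no exploration. Suppose $\underline f\le f_z\le\bar f$ on $[0,1]$ and the logging policy never bids above the value. Then $H_z(a)\ge\underline fa$, so every policy with $\pi\ge\theta v$ is $\bar f/(\theta\underline f)$-covered.

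**Distributionally Robust Objectives.** We consider the KL-penalized value [19] and the KL-constrained value used in [1]:
$$W_\alpha(\pi)=\inf_{J'}\{\mathbb E_{J'}r_\pi+\alpha D_{\rm KL}(J'\|J)\},\qquad V_\rho(\pi)=\inf_{D_{\rm KL}(J'\|J)\le\rho}\mathbb E_{J'}r_\pi .$$
The nominal reward is included as $W_\infty(\pi)=\mathbb E_Jr_\pi$.

### 2.2 Strong Duality

For $\alpha\in(0,\infty]$, define
$$u_\alpha(s)=\alpha(1-e^{-s/\alpha}),\qquad g_\alpha(x)=-\alpha\log(1-x/\alpha),\qquad U_\alpha(\pi)=\mathbb E_Ju_\alpha(r_\pi),$$
where $u_\infty$ and $g_\infty$ are the identity. Put
$$M_\alpha(\pi)=1-U_\alpha(\pi)/\alpha=\mathbb E_Je^{-r_\pi/\alpha}\ \ge\ \max\{\mathbb P(r_\pi=0),e^{-1/\alpha}\}.$$
In the nominal case $M_\infty=1$.

**Lemma 1** (Duality and Linearization)**.** *For every policy and every $\rho>0$, we have $W_\alpha=g_\alpha(U_\alpha)$ and $V_\rho=\sup_{0<\alpha<\infty}\{W_\alpha-\alpha\rho\}$. For every $x<\alpha$,*
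$$W_\alpha(\pi)-g_\alpha(x)\le\frac{U_\alpha(\pi)-x}{M_\alpha(\pi)}.\tag{1}$$

The first identity is the Gibbs variational formula, and the second is [20, Theorems 1–2]. Inequality (1) is the tangent bound for the convex function $g_\alpha$ at $U_\alpha(\pi)$.

### 2.3 Generic Sub-optimality Bound

Fix $\alpha\in(0,\infty]$ and write $u=u_\alpha$. A *floor* is a nondecreasing function with $0\le c(v)\le v$. For a distribution on $[0,1]$ with CDF $G$, the regret of a bid $a\in[c(v),v]$ is
$$\Delta_G(v,a)=\max_{a'\in[c(v),v]}u(v-a')G(a')-u(v-a)G(a).$$
The maximum exists by upper semicontinuity. A *best response* to $G$ is a measurable map $\beta(v)\in[c(v),v]$ with zero regret. The floor is zero unless stated otherwise.

**Theorem 1** (Regret–Divergence Inequality)**.** *For every $\alpha\in(0,\infty]$, every floor, all distributions $G,\hat G$ on $[0,1]$, and every best response $\hat\beta$ to $\hat G$,*
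$$\int_0^1\Delta_G(v,\hat\beta(v))\,\frac{dv}{v^2}\ \le\ D_{\rm KL}(G\|\hat G).\tag{2}$$
*The constant $1$ cannot be lowered, already for $\alpha=\infty$ and $c=0$.*

*Proof Sketch.* On a finite bid grid, move linearly from $\hat G$ to $G$. The second derivative of the integrated optimal utility has one term for each value at which the best response jumps. The difference between the realized utilities of the two bids tied at that value is a mean-zero function of $m$. These functions are mutually orthogonal, so Bessel's inequality bounds the second derivative by the Fisher information of the path. Integrating twice gives (2). The full proof is in Appendix A.1.

To handle censoring, let $G^b$ denote the law of $\max\{m,b\}$ for $m\sim G$. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

**Lemma 2** (Censored Form)**.** *Let $\beta,\hat\beta$ be best responses to $G,\hat G$, and let $H$ be any bid CDF. Then*
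$$\int_0^1\Delta_G(v,\hat\beta(v))\,H\big(\min\{\beta(v),\hat\beta(v)\}\big)\frac{dv}{v}\le\mathbb E_{b\sim H}\min\big\{D_{\rm KL}(G^b\|\hat G^b),\,11\,d_H^2(G^b,\hat G^b)\big\}.$$

If every policy is $\Lambda$-covered, then $f_z(v)\le\Lambda H_z(0)/v$ almost everywhere. Averaging Lemma 2 over $z$ gives a guarantee for any fitted model, however it was trained.

**Corollary 1** (Plug-in Bidding)**.** *Suppose Assumption 1 holds and every policy is $\Lambda$-covered. If $\hat\pi(z,\cdot)$ is a best response to $\hat G_z$ for each $z$, then*
$$\sup_\pi U_\alpha(\pi)-U_\alpha(\hat\pi)\le\Lambda\,\mathbb E_{z,b}\,D_{\rm KL}\big((G_z^*)^b\,\|\,\hat G_z^b\big).$$

The expectation on the right is the excess log loss of the model in predicting the transaction price.

## 3 The Informative Case

Here $Q$ and the logging policy are known, so $f_z$, $\lambda_z$ and $H_z$ are available. Nothing is assumed about the map $z\mapsto G^*_z$. The learner is given a policy class $\Pi$ and a coverage level $\Lambda$.

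### 3.1 Estimating Utilities When Q Is Known

Let $B=\{0,1/T,\dots,1\}$, and let $\lceil\cdot\rceil_B$ denote rounding up to $B$. Define the lowest covered bid and an associated weight by
$$c_z(v)=\min\{a\in B:\Lambda H_z(a)\ge\lambda_z(v)\},\qquad w_z(b,v)=\frac{f_z(v)\mathbf 1_{b\le c_z(v)}}{H_z(c_z(v))}.$$
Set $c_z(v)=1$ if $\lambda_z(v)>\Lambda$, and $w_z(b,v)=0$ if $\lambda_z(v)\notin(0,\Lambda]$. Then $c_z$ is nondecreasing and $w_z(b,v)\le\Lambda/v$.

A *rule* $\sigma$ is a measurable map from values to distributions on $B$. In context $z$, it draws $a\sim\sigma(v)$, sets $a^+=\max\{a,c_z(v)\}$, and bids $\min\{v,a^+\}$. Its score is
$$S(\sigma;z,b,m)=\int_0^1w_z(b,v)\,\mathbb E_{a\sim\sigma(v)}\big[u((v-a^+)_+)\mathbf 1_{a^+\ge m}\big]\,dv.\tag{3}$$

**Lemma 3** (Observable Unbiased Scores)**.** *We have $0\le S\le\Lambda$, and $S$ is unchanged when $m$ is replaced by $y=\max\{b,m\}$. If some policy is $\Lambda$-covered, then for almost every $z$, $\mathbb E[S(\sigma;z,b,m)\mid z]$ is the expected utility of $\sigma$ in context $z$.*

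### 3.2 Learning Rule

Theorem 1 implies that any weighted collection of rules can be replaced by a single rule, in the following sense.

**Lemma 4** (Mixability under Censoring)**.** *For every $z$, all rules $\sigma_1,\dots,\sigma_N$ and every probability vector $\mu$, there is a rule $\sigma$, measurable in these inputs, such that for all $m\in[0,1]$,*
$$\mathbb E_{b\sim H_z}\sum_{i=1}^N\mu_i\exp\Big(\frac{S(\sigma_i;z,b,m)-S(\sigma;z,b,m)}{\Lambda}\Big)\le1.\tag{4}$$

Let $\pi_1,\dots,\pi_N$ be a smallest $T^{-2}$-cover of $\Pi$ in $L_1(Q)$. Then $N\le|\Pi|$. If $\Pi$ has pseudo-dimension $d$, Haussler's bound [21] gives $N\le e(d+1)(2eT^2)^d$. Let $\sigma_i^z$ be the deterministic rule $v\mapsto\lceil\min\{1,\pi_i(z,v)+1/T\}\rceil_B$.

**Algorithm 1** Informative-Case Aggregation

1. **Input:** the log, $\Pi$, $Q$, $H$, $\Lambda$, $\alpha$.
2. For $t=1,\dots,T$, set $\mu_{t,i}\propto\exp\big(\Lambda^{-1}\sum_{s<t}S(\sigma_i^{z_s};z_s,b_s,y_s)\big)$.
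3. Let $\hat\pi_t$ use, in each context $z$, the rule given by Lemma 4 for $(\sigma_i^z)_i$ and $\mu_t$.
4. **Return** $\hat\pi=\hat\pi_t$ for a uniformly random $t$.

### 3.3 Sub-optimality Bound

**Theorem 2** (Informative-Case Fast Rate)**.** *Under Assumption 1, for every $\alpha\in(0,\infty]$ and every $\Lambda$-covered $\pi\in\Pi$, Algorithm 1 satisfies*
$$\mathbb E[U_\alpha(\pi)-U_\alpha(\hat\pi)]\le\frac{\Lambda\log N+4}{T},\qquad\mathbb E[W_\alpha(\pi)-W_\alpha(\hat\pi)]\le\frac{\Lambda\log N+4}{M_\alpha(\pi)\,T}.$$
*In particular, the nominal gap is $O(\Lambda d\log T/T)$ if $\Pi$ has pseudo-dimension $d\ge1$.*

*Proof Sketch.* By (4), the average exponentiated score advantage of the $N$ candidates over the learner is a supermartingale. Each candidate's expected total advantage is therefore at most $\Lambda\log N$. Lemma 3 converts scores to utilities.

The output need not belong to $\Pi$. Because (4) holds for every $m$, the argument also applies to adversarial competition.

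**Corollary 2** (Constant Online Regret)**.** *In each round, let an adaptive adversary choose $z_t$, $m_t$ and a value density $f_t\le\bar f$. The bidder sees $z_t$, $f_t$ and a fresh draw $v_t\sim f_t$, then bids, and then sees $m_t$. For every finite $\Pi$, there is an algorithm whose expected total reward over $T$ rounds is at least that of each $\pi\in\Pi$ minus $\bar f\log|\Pi|+1$.*

The bound grows with $\bar f$. It is therefore consistent with $\sqrt T$ lower bounds in which the value is fixed or concentrates as $T$ grows.

### 3.4 A Fixed Ambiguity Radius

By Lemma 1, optimizing $V_\rho$ also requires choosing the scalar $\alpha$. Let $T\ge4$ be even, and set
$$\mathcal A=\{k/T^2:1\le k\le T^3\},\qquad\epsilon_T=2\sqrt{\frac{\Lambda\log(2T^4)}T}+\frac{2\Lambda\log(2T^4)}T.$$
For each $\alpha\in\mathcal A$, run Algorithm 1 on the first half of the log to obtain $\hat\pi^\alpha$. Let $\hat U_\alpha$ be its average score on the second half. Return the policy $\hat\pi^\alpha$ that maximizes $g_\alpha(\hat U_\alpha-\epsilon_T)-\alpha\rho$, treating an undefined value as $-\infty$.

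**Theorem 3** (Fixed-Radius Bound)**.** *Suppose Assumption 1 holds and $\rho>0$. For every $\Lambda$-covered $\pi\in\Pi$ with $\mathbb P(r_\pi=0)\ge\kappa>0$, the returned policy satisfies, for a universal constant $C$,*
$$\mathbb E[V_\rho(\pi)-V_\rho(\hat\pi)]\le\frac C\kappa\left[\sqrt{\frac{\Lambda\log T}{T}}+\frac{\Lambda\log N}{T}\right].$$

This is the objective of [1] with context-dependent competition. Coverage and zero-reward mass are required only of the comparator.

## 4 The Uninformative Case

Now $Q$ and the logging policy are unknown, so the scores (3) are unavailable. Theorem 5(c) shows that fast rates then require some other knowledge. We assume a model class.

**Assumption 2.** *The true model $G^*=(G_z^*)_z$ belongs to a known finite class $\mathcal G$.*

### 4.1 Estimating G When Q Is Unknown

Let $\mathcal L(G)=\sum_t\log p_G(y_t\mid z_t,b_t)$, where $p_G(\cdot\mid z,b)$ is the density of $G_z^b$ with respect to the sum of these laws over $\mathcal G$. For $\delta\in(0,1)$, put $L=\log(3|\mathcal G|/\delta)$ and
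$$\mathcal C=\{G\in\mathcal G:\mathcal L(G)\ge\max_{G'\in\mathcal G}\mathcal L(G')-2L\}.\tag{5}$$
Let $\pi_G(z,\cdot)$ be the largest best response to $G_z$. The policy $\pi^*=\pi_{G^*}$ maximizes $U_\alpha$, and hence $W_\alpha$, over all policies.

### 4.2 Learning Rule

A model can fit the log well and still recommend low bids about which the log says nothing. We therefore penalize a model when another plausible model recommends a higher bid. Define
$$A(G,G')=\mathbb E_Q\Big[\big(\Delta_{G_z}(v,\pi_{G'})+\Delta_{G'_z}(v,\pi_G)\big)\mathbf 1_{\pi_G\ge\pi_{G'}}\Big],\tag{6}$$
where the policies are evaluated at $(z,v)$. Let $A_T$ be the corresponding average over the logged pairs $(z_t,v_t)$.

**Algorithm 2** Uninformative-Case One-Sided Selection

1. **Input:** the log, $\mathcal G$, $\alpha$, $\delta$.
2. Form $\mathcal C$ by (5).
3. Choose $\hat G\in\arg\min_{G'\in\mathcal C}\max_{G\in\mathcal C}A_T(G,G')$.
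4. **Return** $\hat\pi=\pi_{\hat G}$.

### 4.3 Sub-optimality Bound

**Theorem 4** (Uninformative-Case Fast Rate)**.** *Suppose Assumptions 1 and 2 hold, $\alpha\in(0,\infty]$, and $\pi^*$ is $\Lambda$-covered. With probability at least $1-\delta$,*
$$W_\alpha(\pi^*)-W_\alpha(\hat\pi)\le\frac{448\,\Lambda\log(3|\mathcal G|/\delta)}{M_\alpha(\pi^*)\,T}.$$

*Proof Sketch.* Wherever a model bids above $\pi^*$, both bids are covered. Lemma 2 therefore makes $A(G,G^*)$ small for every $G\in\mathcal C$. It follows that $G^*$ scores well in Step 3, which forces $A(G^*,\hat G)$ to be small too. The two orientations together bound the whole gap.

## 5 Lower Bounds

The following bounds apply to all learners, including randomized ones whose output lies outside $\Pi$. In each part, the gap is the worst-case expected sub-optimality relative to the best policy in $\Pi$, and $C$ is a universal constant.

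**Theorem 5** (Limits of Fast Rates)**.**

*(a) Let $d\ge1$, $\varepsilon_0\in(0,1]$ and $\ell\in[0,1/2]$. There is an informative problem with $|\Pi|=|\mathcal G|=2^d$, $H_z(0)=\varepsilon_0$, and values uniform on an interval of length $\ell$, whose nominal gap is at least*
$$\frac1C\min\Big\{\frac{d}{\ell\varepsilon_0T},\ \sqrt{\frac d{\varepsilon_0T}},\ 1\Big\}.$$

*(b) For every $\rho>0$, there are constants $\kappa,C_\rho>0$ and a known uniform value distribution on a nondegenerate interval, all independent of $T$, for which the $V_\rho$-gap is at least $1/(C_\rho\sqrt T)$. This holds with no context, no censoring, $|\Pi|=2$, and zero-reward mass at least $\kappa$ for every policy.*

*(c) If $Q$ is unknown and $G^*$ is unrestricted, the nominal gap is at least $1/(C\sqrt T)$. This holds with no censoring, $|\Pi|=2$ and $f_z\le10$.*

In (a) with $\ell>0$, every policy is $\Lambda$-covered for $\Lambda=1/(\ell\varepsilon_0)$. Taking $\ell=1/2$ gives order $\min\{\Lambda d/T,1\}$, matching the nominal forms of Theorems 2 and 4. Taking $\ell=0$ shows that dispersion cannot be dropped. Part (b) shows that a KL constraint is statistically harder than a KL penalty, although the two are dual.

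## 6 Conclusion

Averaged over values, the cost of a wrong forecast in a first-price auction is at most its excess log loss. With dispersed private values, this gives rates of order $1/T$ for nominal and KL-penalized bidding under context-dependent competition, censoring and single-policy coverage. A fixed KL radius adds a term of order $T^{-1/2}$, up to a logarithm, that does not depend on the policy class.

Algorithms 1 and 2 enumerate a cover or a model class, so their guarantees are statistical rather than computational. Corollary 1 applies to any efficiently trained model but needs uniform coverage. Efficient algorithms under single-policy coverage, and a version of Theorem 3 for unknown $Q$, are not addressed here.

## A Proofs in Section 2

### A.1 Proof of Theorem 1

We first treat a finite set of bids $0=b_0<\dots<b_K=1$. Call $j$ feasible at $v$ if $b_j\ge c(v)$. Bids above $v$ are allowed for now, with $u$ given by the same formula on negative arguments.

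Let $p,\hat p$ be strictly positive probability vectors on $\{0,\dots,K\}$. Put $\xi=p-\hat p$, and for $s\in[0,1]$ define
$$p(s)=\hat p+s\xi,\qquad G_j(s)=\sum_{l\le j}p_l(s),\qquad\Xi_j=\sum_{l\le j}\xi_l,\qquad R_j(v,s)=u(v-b_j)G_j(s).$$
Fix $\eta\in(0,1)$ and let
$$\Phi(s)=\int_\eta^1\max_{j\text{ feasible at }v}R_j(v,s)\,\frac{dv}{v^2}.$$

**Switching Values.** Since $u'=1-u/\alpha$, for $i<k$ we have
$$\partial_v\big[e^{v/\alpha}(R_k-R_i)\big]=e^{v/\alpha}(G_k-G_i)>0.\tag{7}$$
Thus $R_k-R_i$ changes sign once, from negative to positive. It does so at
$$t_{ik}(s)=\alpha\log\frac{e^{b_k/\alpha}G_k-e^{b_i/\alpha}G_i}{G_k-G_i},$$
or at $(b_kG_k-b_iG_i)/(G_k-G_i)$ when $\alpha=\infty$. This point is smooth in $s$ and exceeds $b_k$.

Let $\nu_i=\sup\{v\in[0,1]:c(v)\le b_i\}$. Index $i$ is feasible below $\nu_i$ and infeasible above it. Outside the finite set of points $\nu_i$ and $t_{ik}(s)$, the optimal index $j(v,s)$ is unique. It is at least $j$ exactly when each $i<j$ is either infeasible or beaten by some $k\ge j$. For such $v\in(\eta,1)$, this says $v>\tau_j(s)$, where $\tau_j(s)$ is the projection onto $[\eta,1]$ of
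$$\max_{i<j}\min\Big\{\nu_i,\ \min_{k\ge j}t_{ik}(s)\Big\}.$$
The functions $\tau_1\le\dots\le\tau_K$ are Lipschitz in $s$.

**The Second Derivative.** Put $e_{ik}(v)=u(v-b_k)\Xi_k-u(v-b_i)\Xi_i$. By dominated convergence and telescoping,
$$\Phi'(s)=\int_\eta^1u(v-b_{j(v,s)})\,\Xi_{j(v,s)}\frac{dv}{v^2}=\text{const}+\sum_{j=1}^K\int_{\tau_j(s)}^1e_{j-1,j}(v)\frac{dv}{v^2}.\tag{8}$$
Hence $\Phi'$ is Lipschitz.

Two Lipschitz functions have the same derivative at almost every point where they agree. Apply this to all pairs among the functions $\tau_j,t_{ik}$ and the constants $\eta,1,\nu_i$. Fix an $s$ outside the resulting null sets at which all these functions are differentiable.

Split $\{1,\dots,K\}$ into maximal blocks $\{i+1,\dots,k\}$ on which $\tau_j(s)$ has a common value $\tau$. The derivative $\tau'$ is also common to the block. By (8), the block contributes $-\tau'e_{ik}(\tau)/\tau^2$ to $\Phi''(s)$.

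If $\tau\in\{\eta,1,\nu_0,\dots,\nu_K\}$, then $\tau'=0$. Call the other blocks *active*. For an active block, $i$ is optimal just to the left of $\tau$, $k$ is optimal just to the right, and both are feasible near $\tau$. By continuity, $\tau=t_{ik}(s)$. Implicit differentiation using (7) gives $\tau'=t_{ik}'(s)=-e_{ik}(\tau)/(G_k-G_i)$. Therefore
$$\Phi''(s)=\sum_{\text{active blocks}}\frac{e_{ik}(\tau)^2}{\tau^2(G_k-G_i)}.\tag{9}$$

**Orthogonality.** For an active block, write $x_i=u(\tau-b_i)$ and $x_k=u(\tau-b_k)$. Then $0<x_k<x_i\le\tau$ and $x_iG_i=x_kG_k$. Define
$$\psi(l)=x_k\mathbf 1_{l\le k}-x_i\mathbf 1_{l\le i}.$$
This function has mean zero under $p(s)$, vanishes for $l>k$, and is constant for $l\le i$. The function belonging to any later block is thus constant on the support of $\psi$. So the functions of distinct active blocks are orthogonal in $L_2(p(s))$.

Using $(x_i-x_k)G_i=x_k(G_k-G_i)$, we find
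$$\|\psi\|^2=(x_i-x_k)^2G_i+x_k^2(G_k-G_i)=x_ix_k(G_k-G_i)\le\tau^2(G_k-G_i).$$
Also $e_{ik}(\tau)=\langle\psi,\xi/p(s)\rangle$. Bessel's inequality and (9) give
$$\Phi''(s)\le\sum_{\text{active blocks}}\frac{\langle\psi,\xi/p(s)\rangle^2}{\|\psi\|^2}\le\sum_l\frac{\xi_l^2}{p_l(s)}=\frac{d^2}{ds^2}D_{\rm KL}(p(s)\|\hat p).$$
The divergence and its first derivative vanish at $s=0$. Integrating twice yields
$$\Phi(1)-\Phi(0)-\Phi'(0)\le D_{\rm KL}(p\|\hat p).$$
By (8), $\Phi(0)+\Phi'(0)$ is the integrated utility under $p$ of the best response to $\hat p$. The left side is therefore its integrated regret. Letting $\eta\downarrow0$ proves the finite version of (2).

**General Distributions.** We may assume that the divergence is finite, so $G\ll\hat G$. Take $b_j=j/n$. Obtain $p^n$ and $\hat p^n$ from $G$ and $\hat G$ by rounding $m$ up to this grid and mixing in the uniform grid distribution with weight $1/n$. Their CDFs are within $1/n$ of $G$ and $\hat G$ at grid points. By data processing, $D_{\rm KL}(p^n\|\hat p^n)\le D_{\rm KL}(G\|\hat G)$.

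Let $\beta_n$ be a grid best response to $\hat p^n$, and let $\Delta_n(v)\ge0$ be its grid regret under $p^n$. By Fatou's lemma, it suffices to show that
$$\liminf_n\Delta_n(v)\ge\Delta_G(v,\hat\beta(v))\quad\text{for almost every }v.\tag{10}$$

For each $v$, the optimal grid utilities converge to the optimal utilities over $[c(v),v]$, under both distributions. The lower bound follows by rounding an optimal bid up. The upper bound holds because bids above $v$ have negative utility.

If the optimal utility under $\hat G$ at $v$ is zero, then $\hat G$ vanishes on $[c(v),v)$. So does $G$, and the right side of (10) is zero.

Among the remaining values, the maximizer under $\hat G$ is unique with at most countably many exceptions. To see this, suppose $a$ is optimal at $v$ and $a'<a$ is optimal at $v'>v$. Both bids are feasible at both values. Optimality of $a$ at $v$, with positive utility, forces $\hat G(a)>\hat G(a')$. The calculation in (7) then makes $a$ strictly better at $v'$, a contradiction. Hence the intervals spanned by the sets of maximizers have disjoint interiors.

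Fix $v$ with positive optimal utility and a unique maximizer. Eventually $\beta_n(v)<v$, and $u(v-\beta_n(v))\hat G(\beta_n(v))$ tends to the optimum. Upper semicontinuity gives $\beta_n(v)\to\hat\beta(v)$. Since $u(v-\hat\beta(v))>0$, it follows that $\hat G(\beta_n(v))\to\hat G(\hat\beta(v))$. Thus the $\hat G$-mass of the half-open interval between the two bids tends to zero. By absolute continuity, so does its $G$-mass. Therefore $\Delta_n(v)\to\Delta_G(v,\hat\beta(v))$, which proves (10).

**Sharpness.** Take $\alpha=\infty$, $c=0$, and
$$G=(1-2\epsilon)\delta_0+2\epsilon\delta_\epsilon,\qquad\hat G=(1-4\epsilon)\delta_0+4\epsilon\delta_\epsilon.$$
The best responses switch from $0$ to $\epsilon$ at $v=1/2$ and $v=1/4$, respectively. The left side of (2) is
$$\int_{1/4}^{1/2}\epsilon(1-2v)\frac{dv}{v^2}=(2-2\log2)\epsilon.$$
The right side is $(2-2\log2)\epsilon+O(\epsilon^2)$. □

### A.2 Proof of Lemma 2

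We first show that
$$\int_0^1\Delta_G(v,\hat\beta(v))\frac{dv}v\le\min\{D_{\rm KL}(G\|\hat G),\,11\,d_H^2(G,\hat G)\}.\tag{11}$$
The KL bound follows from (2), since $v\le1$.

For the Hellinger bound, let $p,\hat p$ be densities with respect to a common measure. Write $G=G_1+G_2$, where $G_1$ has density $\min\{p,4\hat p\}$. The definition of regret extends to finite measures, where it is subadditive and positively homogeneous.

Let $x=dG_1/d\hat G\in[0,4]$, and let $q$ be the mass of $G_1$. If $q=0$, then $G_1$ contributes nothing. Otherwise, apply Theorem 1 to $G_1/q$ and use $-q\log q\le1-q$. This bounds the contribution of $G_1$ by
$$\int(x\log x-x+1)\,d\hat G\le\int(x-1)^2d\hat G\le9\int(\sqrt x-1)^2d\hat G\le9\,d_H^2(G,\hat G).$$
The regret under $G_2$ is at most $v$ times its mass. That mass is at most $2d_H^2(G,\hat G)$, because $p-4\hat p\le2(\sqrt p-\sqrt{\hat p})^2$. This proves (11).

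Now fix $b$ and note that $G^b(a)=G(a)\mathbf 1_{a\ge b}$. On the set $\{v:\min\{\beta(v),\hat\beta(v)\}\ge b\}$, the bids $\beta(v)$ and $\hat\beta(v)$ remain optimal for $G^b$ and $\hat G^b$. On this set, therefore, $\Delta_{G^b}(v,\hat\beta(v))=\Delta_G(v,\hat\beta(v))$. Off this set, replace $\hat\beta$ by any best response to $\hat G^b$. Apply (11) to $G^b,\hat G^b$, keep only the integral over the set, and average over $b\sim H$. □

## B Proofs in Section 3

### B.1 Proof of Lemma 3

The bound $S\le\Lambda$ follows from $w_z\le\Lambda/v$ and $u((v-a^+)_+)\le v$. Where $w_z(b,v)>0$, we have $b\le c_z(v)\le a^+$, so $a^+\ge m$ is equivalent to $a^+\ge y$.

If some policy is $\Lambda$-covered, then $\lambda_z(v)\le\Lambda$ almost surely. Hence $\mathbb E_{b\sim H_z}w_z(b,v)=f_z(v)$ for almost every $(z,v)$. Conditional independence of $b$ and $m$ gives the last claim. □

### B.2 Proof of Lemma 4

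Denote the left side of (4) by $\Psi(\sigma,m)$. It depends on $m$ only through $\lceil m\rceil_B$, so we may take $m\in B$.

Fix a distribution $\hat G$ on $B$. Let $\hat\sigma(v)$ be the smallest $a\in B$ with $a\ge c_z(v)$ that maximizes $u((v-a)_+)\hat G(a)$. Since $\hat G$ is supported on $B$, the resulting bid $\hat\beta(v)=\min\{v,a\}$ is a best response for the floor $\min\{v,c_z(v)\}$. Every rule respects this floor. For all $b$, all $i$ and every distribution $G$ on $B$, Theorem 1 gives
$$\mathbb E_{m\sim G}\frac{S(\sigma_i;z,b,m)-S(\hat\sigma;z,b,m)}\Lambda\le\int_0^1\frac{w_z(b,v)}\Lambda\,\Delta_G(v,\hat\beta(v))\,dv\le D_{\rm KL}(G\|\hat G).$$
The Gibbs formula $\log\mathbb E_{\hat G}e^X=\max_G\{\mathbb E_GX-D_{\rm KL}(G\|\hat G)\}$ shows that each exponential in (4), with $\sigma=\hat\sigma$, has $\hat G$-mean at most one. Thus
$$\max_{\hat G}\min_\sigma\mathbb E_{m\sim\hat G}\Psi(\sigma,m)\le1.$$

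The rules form a convex subset of $L_2([0,1];\mathbb R^B)$ that is compact and metrizable in the weak topology. Each score is a continuous linear functional on this set, bounded by $\Lambda$. Hence $\Psi(\cdot,m)$ is convex, and it is continuous by dominated convergence. Sion's minimax theorem [22], for a continuous convex–concave function on compact convex sets, gives $\min_\sigma\max_m\Psi(\sigma,m)\le1$.

Finally, $\max_m\Psi$ is continuous in $\sigma$ and measurable in the other inputs. The measurable maximum theorem [23, Theorem 18.19] provides a measurable minimizer. □

### B.3 Proofs of Theorem 2 and Corollary 2

**Aggregation.** Let $S_{t,i}$ and $\hat S_t$ be the scores on record $t$ of $\sigma_i^{z_t}$ and of the rule used by $\hat\pi_t$ in context $z_t$. Define
$$Z_t=\frac1N\sum_{i=1}^N\exp\Big(\frac1\Lambda\sum_{s\le t}(S_{s,i}-\hat S_s)\Big).$$
Then $Z_0=1$ and $Z_t/Z_{t-1}=\sum_i\mu_{t,i}e^{(S_{t,i}-\hat S_t)/\Lambda}$. Given the past and $(z_t,m_t)$, the bid $b_t$ has law $H_{z_t}$. Lemma 4 therefore gives $\mathbb EZ_T\le1$. By Jensen's inequality, for every $i$,
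$$\mathbb E\sum_{t=1}^T(S_{t,i}-\hat S_t)\le\Lambda\log N.\tag{12}$$
Let $\tilde\pi_i$ be the policy that uses $\sigma_i^z$ in context $z$. Since $\hat\pi_t$ depends only on earlier records, Lemma 3 turns (12) into
$$U_\alpha(\tilde\pi_i)-\mathbb EU_\alpha(\hat\pi)\le\frac{\Lambda\log N}T.$$

**Approximation.** Choose $i$ with $\|\pi_i-\pi\|_{L_1(Q)}\le T^{-2}$. By Markov's inequality, $|\pi_i-\pi|\le1/T$ outside an event of probability at most $1/T$. Outside that event, $a=\sigma_i^z(v)$ lies in $[\pi,\pi+3/T]$, and coverage of $\pi$ implies $a\ge c_z(v)$. Thus $\pi\le\tilde\pi_i\le\pi+3/T$.

Raising a bid preserves every win, and $u$ is $1$-Lipschitz on $[0,1]$. Hence $U_\alpha(\tilde\pi_i)\ge U_\alpha(\pi)-4/T$, which proves the first bound. The second follows by taking expectations in (1) with $x=U_\alpha(\hat\pi)$.

**Online Regret.** Take $\alpha=\infty$, $\lambda=\Lambda=\bar f$, and $b\equiv0$ in the scores, so that $c=0$ and $w=f_t$. Use the rules $\lceil\pi_i(z_t,\cdot)\rceil_B$ for $\pi_i\in\Pi$, and play $\hat\pi_t$ in round $t$. Lemma 4 now gives $Z_t\le Z_{t-1}$ on every path, so (12) holds. Each score is the conditional expected reward given the past and $(z_t,f_t,m_t)$. Rounding costs at most $1/T$ per round. □

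### B.4 Proof of Theorem 3

**Discretizing the Penalty.** We may assume $V_\rho(\pi)>1/(\kappa T)$ and $\Lambda\log T\le T$, since otherwise the claim is immediate. Because $W_\alpha(\pi)\le\alpha\log(1/\kappa)\le\alpha/\kappa$, the dual supremum is attained at some $\alpha^*\ge1/T$.

If $\alpha^*\le T$, round it down to $\alpha\in\mathcal A$, so that $\alpha\ge(1-1/T)\alpha^*$. Rewards are nonnegative, so the definition of $W$ gives $W_\alpha\ge(\alpha/\alpha^*)W_{\alpha^*}$. If $\alpha^*>T$, take $\alpha=T$ and use $W_T\ge U_T\ge W_\infty-1/(2T)$. In both cases this deterministic $\alpha\in\mathcal A$ satisfies
$$W_\alpha(\pi)-\alpha\rho\ge V_\rho(\pi)-1/T.\tag{13}$$

**Validation.** Condition on the first half of the log. The validation scores lie in $[0,\Lambda]$ and have mean at most one, so their variance is at most $\Lambda$. By Bernstein's inequality and a union bound, the event
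$$\mathcal E=\big\{|\hat U_{\alpha'}-U_{\alpha'}(\hat\pi^{\alpha'})|\le\epsilon_T\text{ for all }\alpha'\in\mathcal A\big\}$$
has probability at least $1-1/T$.

On $\mathcal E$, each selection criterion is a lower bound on the robust value of its policy. Therefore
$$V_\rho(\hat\pi)\ge g_\alpha\big(U_\alpha(\hat\pi^\alpha)-2\epsilon_T\big)-\alpha\rho.$$
By (1) and (13), the gap on $\mathcal E$ is at most $1/T+X$, where
$$X=\frac{U_\alpha(\pi)-U_\alpha(\hat\pi^\alpha)+2\epsilon_T}{M_\alpha(\pi)}\ge-\frac1\kappa.$$
The gap never exceeds one, so it is always at most $1/T+X+(2/\kappa)\mathbf 1_{\mathcal E^c}$. Theorem 2 with $T/2$ records, whose cover has size at most $N$, gives
$$\mathbb EX\le\frac1\kappa\Big[\frac{2(\Lambda\log N+4)}T+2\epsilon_T\Big].$$
Taking expectations proves the theorem. □

## C Proofs in Section 4

### C.1 Proof of Theorem 4

**Concentration.** Put $D(G)=\mathbb E_{z,b}\,d_H^2(G_z^b,(G_z^*)^b)$. By independence,
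$$\mathbb E\,e^{(\mathcal L(G)-\mathcal L(G^*))/2}=(1-D(G)/2)^T\le e^{-TD(G)/2}.$$
The integrand in (6) lies in $[0,2]$. For $X\in[0,1]$, convexity gives $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Markov's inequality, each of the following fails with probability at most $e^{-L}$:
$$\mathcal L(G)-\mathcal L(G^*)\le2L-TD(G),\tag{14}$$
$$A_T(G,G^*)\le2A(G,G^*)+2L/T,\tag{15}$$
$$A(G^*,G)\le2A_T(G^*,G)+4L/T.\tag{16}$$
With probability at least $1-\delta$, all three hold for every $G\in\mathcal G$. On this event, (14) gives $G^*\in\mathcal C$ and $D(G)\le4L/T$ for all $G\in\mathcal C$.

**Bids above the Optimum.** Coverage gives $f_z(v)\le\Lambda H_z(\pi^*(z,v))/v$ almost everywhere. Where $\pi_G\ge\pi^*$, the smaller of the two bids is $\pi^*$. Applying Lemma 2 to each of the two regrets in (6) yields
$$A(G,G^*)\le22\Lambda D(G)\le88\Lambda L/T\qquad\text{for all }G\in\mathcal C.\tag{17}$$

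**Bids below the Optimum.** By the choice of $\hat G$, (15) and (17),
$$A_T(G^*,\hat G)\le\max_{G\in\mathcal C}A_T(G,\hat G)\le\max_{G\in\mathcal C}A_T(G,G^*)\le(176\Lambda+2)L/T.$$
Inequality (16) then gives $A(G^*,\hat G)\le(352\Lambda+8)L/T$. Consequently,
$$U_\alpha(\pi^*)-U_\alpha(\hat\pi)=\mathbb E_Q\Delta_{G^*_z}(v,\hat\pi)\le A(\hat G,G^*)+A(G^*,\hat G)\le448\Lambda L/T.$$
Applying (1) completes the proof. □

## D Proofs in Section 5

We use the following consequence of Pinsker's inequality. If two data laws have KL divergence at most $1/2$, then every test between them has average error probability at least $1/4$.

### D.1 Proof of Theorem 5(a)

Let $z$ be uniform on $\{1,\dots,d\}$, and let $v$ be independent and uniform on the interval of length $\ell$ centered at $3/4$. The logged bid is $0$ with probability $\varepsilon_0$ and $3/8$ otherwise. For $\theta\in\{-1,1\}^d$, let $m=3/8$ with probability $1/2+\theta_z\gamma$ and $m=0$ otherwise, where
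$$\gamma=\min\Big\{\frac1{10},\sqrt{\frac d{34\varepsilon_0T}}\Big\}.$$
Let $\mathcal G$ consist of these models and $\Pi$ of their optimal policies.

Rounding a bid down to $\{0,3/8\}$ never lowers its reward. The advantage of $3/8$ over $0$ is $(v-3/4)/2+\theta_z\gamma v$. When $|v-3/4|\le\gamma/2$, it has sign $\theta_z$ and magnitude at least $\gamma/4$. This event has probability $\min\{1,\gamma/\ell\}$.

Only records with context $z$ and logged bid $0$ carry information about $\theta_z$. Flipping $\theta_z$ therefore gives a divergence between logs of at most
$$\frac{T\varepsilon_0}d\cdot\frac{4\gamma^2}{1/4-\gamma^2}\le\frac12.$$
Averaged over $\theta$, the learner chooses the wrong bid at each such $(z,v)$ with probability at least $1/4$. The gap is at least $(\gamma/16)\min\{1,\gamma/\ell\}$, which gives the claim. □

### D.2 Proof of Theorem 5(b)

**A Tie between Two Penalties.** Suppose a reward equals $x>0$ with probability $q\in(1-e^{-\rho},1)$ and zero otherwise. Its dual objective is
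$$\varphi(\alpha)=-\alpha\log(1-q+qe^{-x/\alpha})-\alpha\rho.$$
Let $\mathrm{kl}$ denote the binary KL divergence, and define $q_\alpha$ by $\operatorname{logit}q_\alpha=\operatorname{logit}q-x/\alpha$. Then $\varphi'(\alpha)=\mathrm{kl}(q_\alpha\|q)-\rho$, which is strictly decreasing. Let $\omega(q)\in(0,q)$ solve $\mathrm{kl}(\omega\|q)=\rho$. The maximum of $\varphi$ is $x\omega(q)$, attained only at $\alpha=x/(\operatorname{logit}q-\operatorname{logit}\omega(q))$.

Fix $q_1\in(1-e^{-\rho},1)$. For $q_0$ slightly above $1-e^{-\rho}$, define $h\in(0,1)$ by $1-h=\omega(q_0)/\omega(q_1)$. Let $m\in\{0,h,1\}$ with $G(0)=q_0$ and $G(h)=q_1$. Every policy has zero-reward mass at least $\kappa=1-q_1$.

Let $\pi_0\equiv0$ and $\pi_1\equiv h$. At value $1$, their dual objectives have the same maximum $V^\circ=\omega(q_0)$, attained at points $\alpha_0$ and $\alpha_1$. As $q_0\downarrow1-e^{-\rho}$, we have $\omega(q_0)\to0$, with $\alpha_0\sim1/\log(1/\omega(q_0))$ and $\alpha_1=O(\omega(q_0))$. We can therefore fix $q_0$ so that $\alpha_0\ne\alpha_1$.

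**The Tie Survives Dispersion.** Choose disjoint compact intervals $I_k\subset(0,\infty)$ around $\alpha_k$ on which $\pi_k$ has the strictly larger dual objective. Now let $G(0)=q$ vary, keep $G(h)=q_1$, and let $v$ be uniform on $[1-\ell,1]$. There is $\eta>0$ such that, for all $q$ in a fixed neighborhood of $q_0$ and all small $\ell\ge0$:

1. For $\alpha\in I_k$, the expected $u_\alpha$-utility of $\pi_k$ exceeds that of $\pi_{1-k}$ by at least $\eta$ at every $v\in[1-\ell,1]$.
2. For $\alpha\notin I_k$, the dual objective of $\pi_k$ at value $1$ is at most $V^\circ-2\eta$.
3. Both policies satisfy $V_\rho(\pi_k)\ge V^\circ-\eta$.

Properties 1 and 3 follow from continuity. Property 2 follows from concavity, together with continuity at $\alpha_k$ and at the endpoints of $I_k$.

Take any policy $\pi$, and let $\theta$ be the probability that it bids at least $h$. Rounding its bids down to $\{0,h\}$ never lowers the reward. Consider separately $\alpha\in I_0$, $\alpha\in I_1$ and all other $\alpha$. Since $g_\alpha'\ge1$ on $[0,\alpha)$, properties 1 and 2 give
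$$V_\rho(\pi)\le\max\big\{V_\rho(\pi_0)-\eta\theta,\ V_\rho(\pi_1)-\eta(1-\theta),\ V^\circ-2\eta\big\}.\tag{18}$$

**Testing.** The value $V_\rho(\pi_1)$ does not depend on $q$. By properties 2 and 3, the dual maximizer of $\pi_0$ lies in $I_0$. For $\ell\le1/2$, it follows that $V_\rho(\pi_0)$ is continuous in $q$ and increases at rate at least $\zeta=\min_{\alpha\in I_0}u_\alpha(1/2)>0$.

Dispersing the value changes each robust value by at most $\ell$. For a fixed small $\ell>0$, there is thus an interior point $q^\circ$ of the neighborhood at which $V_\rho(\pi_0)=V_\rho(\pi_1)$.

Take $q=q^\circ\pm\gamma$, with $\gamma$ a sufficiently small multiple of $T^{-1/2}$. The two uncensored logs have divergence $O(T\gamma^2)$, which is then at most $1/2$. By (18) and property 3, the gap relative to $\Pi=\{\pi_0,\pi_1\}$ is always nonnegative. It is at least $\min\{\eta/2,\zeta\gamma\}$ if $\theta\ge1/2$ under the plus sign, or if $\theta<1/2$ under the minus sign. The average probability of these events is at least $1/4$. □

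### D.3 Proof of Theorem 5(c)

Put $\gamma=1/(9\sqrt T)$. Under $P_\pm$, let $v$ be uniform on $[1/2,1]$, and let $m=1/4$ with probability $1/(4v)\pm\gamma$ and $m=0$ otherwise. These probabilities lie in $[1/8,5/8]$.

Let $z$ be uniform on $\{1,\dots,n\}$. Generate an instance by drawing a uniform sign, and then drawing $m(1),\dots,m(n)$ independently from the $m$-marginal of $P_\pm$. Set $G_z^*=\delta_{m(z)}$, and let $f_z$ be the density of $v$ under $P_\pm$ given $m=m(z)$. Each instance satisfies conditional independence and has $f_z\le10$. Let $\Pi$ consist of the constant bids $0$ and $1/4$.

Consider the $T$ logged auctions together with one test auction. Their contexts are distinct except with probability at most $(T+1)^2/n$. Given the sign and distinct contexts, and averaging over the instance, the pairs $(v,m)$ are i.i.d. from $P_\pm$.

Under $P_\pm$, every bid is dominated by $0$ or $1/4$, and the advantage of $1/4$ over $0$ at value $v$ is $\pm\gamma v$. The two logs have divergence at most $4T\gamma^2\cdot64/7\le1/2$, and the test value carries no information about the sign. The average gap is therefore at least $\gamma/8-2(T+1)^2/n$. For large $n$, some instance has gap at least $\gamma/16$. □
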